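# Exactly $n+2$ Evaluations for a Memoryless Superlinear Step in Symmetric Nonlinear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study derivative-free methods for minimizing $\frac12\|F(x)\|^2$, where $F:R^n\to R^n$ has a symmetric Jacobian and the residual may be nonzero. This is the setting of Zhou [Pac. J. Optim., 9 (2013), pp. 373–389]. We assume exact values of $F$, locally Lipschitz second derivatives, and a positive definite Hessian at the solution. We show that $n+2$ values of $F$ determine a full Newton step, second order term included, accurately enough for quadratic convergence. This number is optimal: every measurable step that has no stored information and uses $n+1$ values, even chosen adaptively and at random, fails to be superlinear on almost every member of an explicit family of problems. Without symmetry the exact number is $(n+1)(n+2)/2$. For deterministic methods with unlimited memory on symmetric $C^3$ problems, the best R-order per evaluation is $\exp\big((\ln n-\ln\ln n+O(1))/n\big)$.

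**Key words:** *symmetric nonlinear least squares, nonzero residual, derivative-free method, superlinear convergence, lower bound*

**Mathematics Subject Classification:** *65K05, 90C30, 90C56, 90C60*

## 1 Introduction

Our aim is to determine how many evaluations are needed for fast local convergence on the problem

$$\min f(x)=\frac12\|F(x)\|^2,\quad x\in R^n, \tag{1.1}$$

where $F:R^n\to R^n$ has a symmetric Jacobian $J(x)=F'(x)$ and only values of $F$ are available. We are mainly interested in the nonzero residual case, where $F(x^*)\ne0$ at the solution $x^*$. We have

$$\nabla f(x)=J(x)^TF(x),\qquad \nabla^2f(x)=J(x)^TJ(x)+\sum_{l=1}^nF_l(x)\nabla^2F_l(x). \tag{1.2}$$

At a nonzero residual solution $J(x^*)$ is singular, because $J(x^*)^TF(x^*)=0$. The second order term in (1.2) is therefore indispensable.

Li and Fukushima [8] used symmetry to approximate $\nabla f(x)$ with two evaluations, by

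$$g(x;\epsilon)=\frac{F(x+\epsilon F(x))-F(x)}{\epsilon}, \tag{1.3}$$

and obtained a Gauss-Newton-based BFGS method for symmetric equations. Zhou [16] added an approximation of the second order term to the secant equation and proved global and superlinear convergence for (1.1). The superlinear result gives no order, and it assumes that the difference parameters satisfy $\epsilon_k\le\rho_0^k(f(x_k)-f(x^*))$ with $\rho_0<1$. That paper ends by asking about nonsymmetric problems.

Standard constructions give the following costs for one Newton step. A zero residual problem can be handled with $n+1$ evaluations [10]. For a general nonzero residual problem one can interpolate each $F_l$ by a quadratic, using $(n+1)(n+2)/2$ evaluations; see [7] for methods with quadratic models and [5] for linear ones. For (1.1) one can difference (1.3) in $n$ directions, using $2n+2$ evaluations. Shamanskii [12] and Brent [3] showed how reusing a matrix improves the order per evaluation.

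Recent work gives oracle complexity bounds for nonlinear systems [15], for uniformly nonsingular symmetric equations [13], and for convex minimization from exact function values [6]. These bounds describe how the cost grows with accuracy, conditioning or dimension. To our knowledge, neither the least cost of a superlinear step for (1.1) nor the best order per evaluation has been determined.

We prove that the least number of exact evaluations in a superlinear step without memory (Definition 3.1, under Assumption 2.1) is as follows.

| Jacobian | zero residual | nonzero residual |
|---|---|---|
| symmetric | $n+1$ | $\boldsymbol{n+2}$ |
| general | $n+1$ | $(n+1)(n+2)/2$ |

The zero residual column is included only for comparison. Our main result is the entry $n+2$: under symmetry, the whole second order term costs exactly one additional evaluation. The entry below it shows that no such step exists for nonsymmetric problems when $n\ge2$. We also bound the order of all deterministic methods with memory. The logarithm of the best order per evaluation is asymptotic to $(\ln n)/n$. This is twice what the Shamanskii scheme gives with the $(2n+2)$-point step.

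Section 2 constructs the step and a globally convergent algorithm based on it. Section 3 proves the lower bounds in the table. Section 4 treats methods with memory, and Section 5 concludes.

## 2 Algorithm and Convergence

Norms are Euclidean or spectral. The letter $C$ denotes positive constants that may depend on $n$ and may change from line to line. In this section they may also depend on $F$ and on the parameter $m$ below, and $J$ is symmetric. For the local results we use the following condition.

**Assumption 2.1.** The mapping $F$ has Lipschitz continuous second derivatives near $x^*$, $\nabla f(x^*)=0$, and $\nabla^2f(x^*)$ is positive definite.

A difference Jacobian measures each off-diagonal entry of a symmetric matrix twice. We measure each column at a slightly different point of the line through $x$ in the direction $F(x)$. The two measurements of an entry then differ by a multiple of the corresponding entry of the second order term. Unwanted terms are removed by a separation of scales, as in approximate algorithms for matrix multiplication [1].

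Let $u=F(x)/\|F(x)\|$, or let $u$ be any unit vector if $F(x)=0$. Complete $u$ to an orthonormal basis $u,v_2,\dots,v_n$. For $\delta\in(0,1)$ put

$$h=\delta^3,\qquad s=\delta^4,\qquad h_i=ih/n\quad(2\le i\le n).$$

Evaluate $F$ at the $n+2$ points

$$x,\qquad x\pm hu,\qquad x+h_iu+sv_i\quad(2\le i\le n), \tag{2.1}$$

and form

$$a=\frac{F(x+hu)-F(x-hu)}{2h},\qquad b=\frac{F(x+hu)-2F(x)+F(x-hu)}{h^2},$$

$$c_i=\frac{F(x+h_iu+sv_i)-F(x)-h_ia-\frac12h_i^2b}{s}.$$

Define $\tilde J$ by $\tilde Ju=a$ and $\tilde Jv_i=c_i$. Define the symmetric matrix $\tilde D$ by $\tilde Du=b$ and

$$v_i^T\tilde Dv_j=\frac{v_j^Tc_i-v_i^Tc_j}{h_i-h_j}\quad(i\ne j),\qquad v_i^T\tilde Dv_i=\frac2s\big(u^Tc_i-v_i^T(a+h_ib)\big). \tag{2.2}$$

The approximate gradient and Hessian are

$$g=\|F(x)\|\,a,\qquad B=\tilde J^T\tilde J+\|F(x)\|\tilde D. \tag{2.3}$$

**Algorithm 2.2.** [The $(n+2)$-point Newton method]

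**Step 0.** Take $x_0\in R^n$, $\delta_0\in(0,\frac12]$ and an integer $m\ge1$. Put $k=0$.

**Step 1.** Compute $g_k$ and $B_k$ from (2.3) with $x=x_k$ and $\delta=\delta_k$. If $B_k$ is singular, go to Step 3.

**Step 2.** Compute $w_1=x_k-B_k^{-1}g_k$ and, using (1.3),
$$w_{j+1}=w_j-B_k^{-1}g(w_j;\delta_k^{m+1}),\quad j=1,\dots,m-1.$$
If
$$f(w_m)\le f(x_k)-\|g_k\|^3+\delta_k, \tag{2.4}$$
put $x_{k+1}=w_m$ and go to Step 4.

**Step 3.** Put $x_{k+1}=x_k-\alpha_kg_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$f(x_k-\alpha g_k)\le f(x_k)-\tfrac12\alpha\|g_k\|^2+\delta_k. \tag{2.5}$$

**Step 4.** Put $\delta_{k+1}=\delta_k^{m+1}$, increase $k$ by one, and return to Step 1.

**Remark 2.3.** (i) The reuse of $B_k$ follows [3, 12], and the summable tolerances follow [8, 16]. Step 3 terminates because $\delta_k>0$. No parameter depends on $f(x^*)$.

(ii) The value $F(x_k)$ is known from the preceding iteration. Hence an iteration that passes (2.4) uses $(n+1)+2(m-1)+1=n+2m$ new evaluations.

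(iii) An error $\nu$ in the values of $F$ can produce an error of order $\nu/\delta^8$ in (2.2). All our results concern exact evaluations.

**Lemma 2.4.** *Under Assumption 2.1, uniformly for $x$ near $x^*$ and small $\delta$,*

$$g=\nabla f(x)+O(\delta^6),\qquad B=\nabla^2f(x)+O(\delta).$$

*Proof.* Write $J=J(x)$, $T=F''(x)$ and $D=\sum_lu_l\nabla^2F_l(x)$. Since the Jacobian is symmetric, the form $z^TT[v,w]$ is symmetric in all three arguments. Thus $T[u,v]=Dv$ and $u^TT[v,v]=v^TDv$. By (1.2),

$$\nabla f(x)=\|F(x)\|Ju,\qquad \nabla^2f(x)=J^TJ+\|F(x)\|D.$$

The expansion $F(x+d)=F(x)+Jd+\frac12T[d,d]+O(\|d\|^3)$ gives

$$a=Ju+O(h^2),\qquad b=Du+O(h),$$

and, since $h^3/s=\delta^5$,

$$c_i=(J+h_iD)v_i+\frac s2T[v_i,v_i]+O(\delta^5). \tag{2.6}$$

This proves the estimate for $g$ and shows that $\tilde J=J+O(\delta^3)$. By (2.6) and the symmetry of $J$ and $D$,

$$v_j^Tc_i-v_i^Tc_j=(h_i-h_j)v_i^TDv_j+O(\delta^4),$$

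$$u^Tc_i-v_i^T(a+h_ib)=\frac s2v_i^TDv_i+O(\delta^5).$$

As $|h_i-h_j|\ge\delta^3/n$ for $i\ne j$ and $s=\delta^4$, we obtain $\tilde D=D+O(\delta)$. □

**Theorem 2.5.** *Let $F$ be continuously differentiable with symmetric Jacobian, and let $\{x_k\}$ be produced by Algorithm 2.2.*

*(i) If $\{x\mid f(x)\le f(x_0)+1\}$ is bounded, then $\nabla f(x_k)\to0$.*

*(ii) If an accumulation point $x^*$ satisfies Assumption 2.1, then for some $c>0$ and all large $k$ the iteration uses $n+2m$ evaluations and*

$$\|x_k-x^*\|\le\exp\big(-c(m+1)^k\big).$$

*Proof.* (i) Since $\sum\delta_k\le1$, the iterates stay in the bounded level set. Uniform continuity of $J$ on bounded sets gives $g_k-\nabla f(x_k)\to0$.

Suppose that $\|g_k\|\ge\epsilon>0$ for infinitely many $k$. By uniform continuity of $\nabla f$ on bounded sets, there is $\bar\alpha\in(0,1]$ such that $\|\nabla f(x_k-\alpha g_k)-g_k\|\le\epsilon/2$ for $0\le\alpha\le\bar\alpha$ and all large $k$. The mean value theorem then gives (2.5) for such $\alpha$ and $k$ whenever $\|g_k\|\ge\epsilon$. Hence, infinitely often,

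$$f(x_{k+1})\le f(x_k)-\min\{\epsilon^3,\bar\alpha\epsilon^2/4\}+\delta_k.$$

This is impossible, because $f\ge0$ and $f(x_{k+1})\le f(x_k)+\delta_k$ for all $k$. Thus $g_k\to0$.

(ii) Put $E_k=\max\{\|x_k-x^*\|,\delta_k\}$ and $w_0=x_k$, and suppose that $E_k$ is small. Lemma 2.4 gives $B_k=\nabla^2f(x^*)+O(E_k)$. The gradient used at $w_0$ has error $O(\delta_k^6)$, and those used at $w_1,\dots,w_{m-1}$ have error $O(\delta_k^{m+1})$. By induction on $j=0,\dots,m-1$,

$$\|w_{j+1}-x^*\|\le CE_k\|w_j-x^*\|+CE_k^{j+2}\le CE_k^{j+2}. \tag{2.7}$$

Consequently $f(w_m)-f(x^*)+\|g_k\|^3\le CE_k^3$, whereas $f(x_k)-f(x^*)+\delta_k\ge E_k^2/C$. So (2.4) holds, and $E_{k+1}\le CE_k^{m+1}$. Since $E_k\to0$ along a subsequence, this recursion holds from some index on and gives the assertion. □

## 3 Lower Bound for Superlinear Convergence

We first specify the steps to which the lower bound applies.

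**Definition 3.1.** An *$N$-point step* receives $x\in R^n$ and $r>0$, evaluates $F$ successively at points $z_1,\dots,z_N\in R^n$, and returns a point $x^+$. Each $z_i$, and also $x^+$, is a Borel function of $x$, $r$, the values already obtained, and a random seed independent of $F$. The step is *superlinear on $F$* at $x^*$ if, for every $\epsilon>0$,

$$\lim_{r\to0}\ \sup_{\|x-x^*\|\le r}\operatorname{Prob}\big(\|x^+-x^*\|>\epsilon r\big)=0.$$

**Remark 3.2.** (i) The step may ignore $r$. In particular, a deterministic step with $\|x^+-x^*\|=o(\|x-x^*\|)$ is superlinear.

(ii) Let Assumption 2.1 hold. If $J$ is symmetric, take $\delta=r$ and $x^+=x-B^{-1}g$. By the case $j=0$ of (2.7), this $(n+2)$-point step has $\|x^+-x^*\|\le Cr^2$ for small $r$.

(iii) Without symmetry, use the $(n+1)(n+2)/2$ points $x$, $x\pm re_i$ and $x+r(e_i+e_j)$, $i<j$, where the $e_i$ are the coordinate vectors. The usual differences give $J$ with error $O(r^2)$ and each $\nabla^2F_l$ with error $O(r)$. The resulting Newton step again has error $O(r^2)$.

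The proof has two parts. We first find a nonzero perturbation that the evaluations cannot detect. This alone is not enough, since an adaptive step might arrange that the perturbation leaves the solution fixed. We then show that this can happen only with small probability.

Write $x=(t,y)\in R\times R^{n-1}$ and put

$$G(x)=\big(t^2+\tfrac12\|y\|^2,\ ty\big)=\nabla\big(\tfrac13t^3+\tfrac12t\|y\|^2\big),\qquad H_0=I+e_1e_1^T.$$

For $F=e_1+\sigma(G+V)$ we have $f=\frac12+\sigma\Phi$, where

$$\Phi=t^2+\tfrac12\|y\|^2+e_1^TV+\sigma W,\qquad W=\tfrac12\|G+V\|^2. \tag{3.1}$$

**Lemma 3.3.** *Fix $\sigma>0$ and a ball containing the support of $V$. If $\|V\|_{C^2}$ is small enough, then $f$ has bounded level sets and exactly one stationary point $x^*$. At this point $F(x^*)\ne0$ and $\nabla^2f(x^*)$ is positive definite. Moreover, $x^*\to0$ as $\|V\|_{C^2}\to0$.*

*Proof.* The function $\Phi$ is coercive, so it has a stationary point. When $V=0$, homogeneity gives $x^T\nabla\Phi(x)=2t^2+\|y\|^2+4\sigma W\ge\|x\|^2$, and $\nabla^2\Phi(0)=H_0$. The changes that $V$ causes in $\nabla\Phi$ and $\nabla^2\Phi$ tend to zero uniformly with $\|V\|_{C^2}$. Hence all stationary points lie in a shrinking ball about $0$. On this ball $\nabla^2\Phi$ is close to $H_0$ and $F$ is close to $e_1$. □

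Fix a $C^\infty$ function $\chi$ with $\chi(x)=1$ for $\|x\|\le1$ and $\chi(x)=0$ for $\|x\|\ge2$. Put $\chi_j(x)=\chi(2^{-j}x)$. We treat two cases together.

- **Symmetric case:** $N=n+1$ and $V_\theta=\nabla\big(\sum_{j=0}^N\chi_jP_j\big)$, where the $P_j$ are polynomials of degree at most three.
- **General case:** $N=(n+1)(n+2)/2-1$ and $V_\theta=\big(\sum_{j=0}^N\chi_jP_j\big)e_1$, where the $P_j$ have degree at most two.

In both cases $\theta\in R^M$ lists all coefficients of $P_0,\dots,P_N$. The test problems are

$$F_\theta=e_1+\sigma(G+V_\theta), \tag{3.2}$$

with $\sigma$ chosen below. In the symmetric case $F_\theta$ is a gradient, so its Jacobian is symmetric.

On the unit ball, $e_1^TV_\theta$ is a polynomial $p_\theta$ of degree at most two. The map $\theta\mapsto p_\theta$ is linear and onto these polynomials. For such a polynomial write $[p]=\|\nabla p(0)\|+\|\nabla^2p\|$.

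**Lemma 3.4.** *There is $\gamma>0$, depending only on $n$, such that for all $z_1,\dots,z_N\in R^n$ some $q\in R^M$ satisfies*

$$\|q\|=1,\qquad V_q(z_i)=0\quad(1\le i\le N),\qquad [p_q]\ge\gamma. \tag{3.3}$$

*Proof.* One of the $N+1$ shells $\{2^j<\|x\|<2^{j+1}\}$, $0\le j\le N$, contains no $z_i$. We take only the corresponding polynomial $P=P_j$ to be nonzero. Points with $\|z_i\|\ge2^{j+1}$ then impose no condition, and we replace them by $0$. At the remaining points $\chi_j=1$ and $\nabla\chi_j=0$. So we may ignore $\chi_j$ and assume that $\|z_i\|\le L=2^N$. Let $\|P\|$ be the norm of the coefficient vector of $P$.

In the general case the polynomials form a space of dimension $N+1$, so some $P\ne0$ vanishes at every $z_i$. From $P(z_1)=0$ we get $|P(0)|\le(L+L^2)[P]$. Hence $\|P\|\le C[P]$, and we normalize $P$.

In the symmetric case, suppose first that the $n+1$ points $z_i=(t_i,y_i)$ are affinely independent. Let $\lambda_i$ be the affine function that equals $1$ at $z_i$ and $0$ at the other points. Set

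$$P(x)=t-\sum_{i=1}^{n+1}\lambda_i(x)^2(t-t_i). \tag{3.4}$$

The gradient of the $i$th summand is $e_1$ at $z_i$ and $0$ at the other points. Therefore $\nabla P(z_i)=0$ for every $i$.

Put $\Lambda=\sum_i\|\nabla\lambda_i\|^2$. Since $\lambda_i$ takes the values $0$ and $1$ in the ball of radius $L$, we have $\|\nabla\lambda_i\|\ge1/(2L)$ and $|\lambda_i(0)|\le L\|\nabla\lambda_i\|$. It follows that $\|P\|\le C\Lambda$. On the other hand,

$$\partial_tP=1-\sum_i\lambda_i^2-2\sum_i(\partial_t\lambda_i)\lambda_i\,(t-t_i),$$

so that

$$\operatorname{tr}\nabla^2(\partial_tP)=-2\Lambda-4\sum_i(\partial_t\lambda_i)^2\le-2\Lambda.$$

Thus $[\partial_tP]\ge2\Lambda/n$, and $P/\|P\|$ gives (3.3) with a constant independent of the points.

Finally, arbitrary points in the ball of radius $L$ are limits of affinely independent points in that ball. A subsequence of the normalized polynomials converges, and its limit has the required properties. □

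The conditions (3.3) are closed in $(z_1,\dots,z_N,q)$. Taking the lexicographically smallest solution, we may therefore regard $q$ as a Borel function of the points.

Put $R=6/\gamma$, and let $\Phi_\theta$ and $W_\theta$ be given by (3.1) with $V=V_\theta$. For a fixed starting point $x$ write

$$g(\theta)=\nabla\Phi_\theta(x),\qquad H(\theta)=\nabla^2\Phi_\theta(x).$$

These are polynomials of degree at most two in $\theta$. From now on $\theta$ has the standard Gaussian distribution on $R^M$, and $S_n$ denotes the space of symmetric $n\times n$ matrices.

**Lemma 3.5.** *There is $\sigma>0$ such that*

$$\sigma\|\nabla W_\theta(x)\|\le\tfrac14,\quad\sigma\|\nabla^2W_\theta(x)\|\le\tfrac14\qquad(\|x\|\le1,\ \|\theta\|\le R+3), \tag{3.5}$$

*and such that, for $\|x\|\le\frac12$ and every Borel set $Z\subset R^n\times S_n$,*

$$\operatorname{Prob}\big(\|\theta\|\le R+3,\ (g(\theta),H(\theta))\in Z\big)\le C\operatorname{vol}Z. \tag{3.6}$$

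*Proof.* Neither $W_\theta$ nor $R$ depends on $\sigma$, so (3.5) holds for small $\sigma$.

Let $\mathcal E$ be the orthogonal complement of $\{\theta\mid p_\theta\text{ is constant}\}$. The map $\theta\mapsto(\nabla p_\theta(x),\nabla^2p_\theta)$ is a linear bijection from $\mathcal E$ onto $R^n\times S_n$, and its inverse is bounded uniformly in $x$. On the ball $\|\theta\|\le R+3$, the map $(g,H)$ differs from this linear map by a constant and a map with Lipschitz constant $O(\sigma)$.

For small $\sigma$, the restriction of $(g,H)$ to any slice of the ball parallel to $\mathcal E$ is therefore injective, with a uniformly Lipschitz inverse. The preimage of $Z$ in each slice has volume at most $C\operatorname{vol}Z$. Fubini's theorem gives (3.6). □

Fix this $\sigma$. Choose $\kappa\in(0,1]$ so small that, for $\|\theta\|\le\kappa$, Lemma 3.3 applies, the solution satisfies $\|x^*(\theta)\|\le\frac14$, and $\|\nabla^2p_\theta\|\le\frac14$. The solution is continuous in $\theta$ by the implicit function theorem. By (3.5),

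$$\tfrac12I\preceq\nabla^2\Phi_\theta(x)\preceq\tfrac52I\qquad(\|x\|\le1,\ \|\theta\|\le\kappa). \tag{3.7}$$

We shall use the Remez inequality in the following form [4]. If $p$ is a real polynomial of degree at most two, $\mathcal I$ is a bounded interval, and $E\subset\mathcal I$ has Lebesgue measure $|E|>0$, then

$$\sup_{\mathcal I}|p|\le\big(4|\mathcal I|/|E|\big)^2\sup_E|p|. \tag{3.8}$$

The next lemma is the central estimate. Conditioning a Gaussian vector on adaptive linear information is standard [14], and nearly singular random matrices appear in the lower bounds of [2]. To obtain an exact count, we use the fact that the pairs $(g,H)$ with $Hv=0$ and $v^Tg=0$ for some $v\ne0$ form a set of codimension two.

**Lemma 3.6.** *There are $C,\epsilon_0>0$, depending only on $n$, with the following property. Let $\|x\|\le\frac12$ and $0<r\le\epsilon\le\epsilon_0$, and apply a deterministic $N$-point step to $F_\theta$. Then the event*

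$$\Sigma=\big\{\|\theta\|\le\kappa,\ \|x-x^*(\theta)\|\le r,\ \|x^+-x^*(\theta)\|\le\epsilon r\big\}$$

*has probability at most $C\epsilon^{1/3}r^n$.*

*Proof.* Each value $F_\theta(z_i)$ is an affine function of $\theta$, selected using the earlier values. By successive conditioning, given all $N$ values, the component of $\theta$ in the subspace $\{q\mid V_q(z_i)=0,\ 1\le i\le N\}$ is standard Gaussian on that subspace.

Take $q$ from Lemma 3.4 and write $\theta=\bar\theta+\xi q$ with $\bar\theta\perp q$. Let $\operatorname{Prob}'$ denote probability conditional on the $N$ values and on $\bar\theta$. Under it, $q$, $\bar\theta$ and $x^+$ are fixed, and $\xi$ is standard normal. Write $g(\xi)$ and $H(\xi)$ for the values at $\bar\theta+\xi q$, and put

$$\varrho(\xi)=g(\xi)+H(\xi)(x^+-x),\qquad\eta=\epsilon^{1/3},\qquad\mathcal I=[-R-2,R+2].$$

The vector polynomial $\varrho$ has degree at most two. The density of $\xi$ on $\mathcal I$ lies between two positive constants.

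Suppose that $\operatorname{Prob}'(\Sigma)>0$, and let $\xi_1$ be a value of $\xi$ for which $\Sigma$ occurs. Then $|\xi_1|\le1$, $\|\bar\theta\|\le1$ and $\|x^+-x\|\le2r$. Hence, for $\xi\in\mathcal I$,

$$\|\bar\theta+\xi q\|\le R+3,\qquad\|H(\xi)\|+\|H'(\xi)\|\le C,\qquad\|g(\xi)-\varrho(\xi)\|\le Cr. \tag{3.9}$$

On $\Sigma$, Taylor's formula gives $\varrho(\xi)=\nabla\Phi_\theta(x^+)+O(r^2)$. By (3.7) and $r\le\epsilon$, this implies $\|\varrho(\xi)\|\le C_0\eta^3r$ for a constant $C_0$. We take $\epsilon_0$ so small that $C_0\eta^2<1$, and distinguish two cases.

(i) *Suppose that $\max_{\mathcal I}\|\varrho\|>\eta r$.* Let

$$U=\{\xi\in\mathcal I\mid\|\varrho(\xi)\|<\eta r\},\qquad E=\{\xi\in\mathcal I\mid\|\varrho(\xi)\|\le C_0\eta^3r\}\subset U.$$

Each component interval of $U$ has an endpoint at which $\|\varrho\|=\eta r$. On that interval, apply (3.8) to the component of $\varrho$ in the direction of its value at this endpoint. Summing over the intervals gives $|E|\le4\sqrt{C_0}\,\eta|U|$. By (3.9),

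$$\operatorname{Prob}'(\Sigma)\le C\eta\operatorname{Prob}'\big(\|\theta\|\le R+3,\ (g,H)\in Z_1\big), \tag{3.10}$$

where $Z_1=\{(g,H)\mid\|g\|\le Cr,\ \|H\|\le C\}$.

(ii) *Suppose that $\|\varrho\|\le\eta r$ on $\mathcal I$.* Then $\|g(\xi)\|\le Cr\le\frac14$ on $\mathcal I$, if $\epsilon_0$ is small. We claim that $H(\xi_0)$ is singular for some $\xi_0$ with $|\xi_0-\xi_1|\le R$.

If not, both matrices $H(\xi_1\pm R)$ are positive definite, because $H(\xi_1)$ is. By (3.5),

$$\|H(\xi_1\pm R)-H(\xi_1)\mp R\nabla^2p_q\|\le\tfrac12,\qquad\|g(\xi_1+R)-g(\xi_1)-R\nabla p_q(x)\|\le\tfrac12.$$

The first inequality and (3.7) give $R\|\nabla^2p_q\|\le3$. The second gives $R\|\nabla p_q(x)\|\le1$. Since $\|x\|\le\frac12$, we obtain $R[p_q]\le1+\frac92<6$. This contradicts $[p_q]\ge\gamma$ and proves the claim.

Let $v$ be a unit null vector of $H(\xi_0)$. If $|\xi-\xi_0|\le\eta$, then $\xi\in\mathcal I$ and

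$$\|H(\xi)v\|\le C\eta,\qquad|v^Tg(\xi)|\le\|\varrho(\xi)\|+2r\|H(\xi)v\|\le C\eta r.$$

Let $Z_2$ be the set of $(g,H)\in Z_1$ such that $\|Hv\|\le C\eta$ and $|v^Tg|\le C\eta r$ for some unit vector $v$. The interval $|\xi-\xi_0|\le\eta$ has conditional probability at least $\eta/C$. Therefore

$$\operatorname{Prob}'(\Sigma)\le1\le\frac C\eta\operatorname{Prob}'\big(\|\theta\|\le R+3,\ (g,H)\in Z_2\big). \tag{3.11}$$

In every case $\operatorname{Prob}'(\Sigma)$ is at most the sum of the right-hand sides of (3.10) and (3.11). Taking expectations and using (3.6), we get

$$\operatorname{Prob}(\Sigma)\le C\eta\operatorname{vol}Z_1+C\eta^{-1}\operatorname{vol}Z_2.$$

Clearly $\operatorname{vol}Z_1\le Cr^n$. To estimate $Z_2$, we enlarge the constants and restrict $v$ to an $\eta$-net of the unit sphere with at most $C\eta^{1-n}$ points. For each such $v$, the admissible $H$ have volume at most $C\eta^n$, and the admissible $g$ have volume at most $C\eta r^n$. Thus $\operatorname{vol}Z_2\le C\eta^2r^n$, and $\operatorname{Prob}(\Sigma)\le C\eta r^n$. □

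**Theorem 3.7.** *For $\|\theta\|\le\kappa$, the mapping $F_\theta$ is $C^\infty$, and $f$ has bounded level sets and a unique stationary point. This point has nonzero residual and satisfies Assumption 2.1. For every $N$-point step, the set of these $\theta$ for which the step is superlinear on $F_\theta$ has Lebesgue measure zero.*

*Consequently, the least number of evaluations in a step that is superlinear on all nonzero residual problems satisfying Assumption 2.1 is $n+2$ for symmetric Jacobians, and $(n+1)(n+2)/2$ for general Jacobians.*

*Proof.* The properties of $F_\theta$ follow from Lemma 3.3. Let $\pi_{r,\epsilon}(\theta)$ be the probability that $\|x^+-x^*(\theta)\|\le\epsilon r$ when the seed is random and $x$ is uniform in the ball of radius $r$ about $x^*(\theta)$. For $r\le\frac14$ this ball lies in $\{\|x\|\le\frac12\}$.

Apply Lemma 3.6 for each seed, and integrate over the seed and over $\|x\|\le\frac12$. Dividing by the volume of a ball of radius $r$ gives

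$$\mathbb E\big[\mathbf 1_{\{\|\theta\|\le\kappa\}}\,\pi_{r,\epsilon}(\theta)\big]\le C\epsilon^{1/3}$$

for $\epsilon\le\epsilon_0$ and all small $r$. If the step is superlinear on $F_\theta$, then $\pi_{1/k,\epsilon}(\theta)\to1$ as $k\to\infty$. By Fatou's lemma, such $\theta$ lie in a set of Gaussian measure at most $C\epsilon^{1/3}$. Now let $\epsilon\to0$. The matching upper bounds are given in Remark 3.2. □

**Remark 3.8.** For the zero residual column of the table, take $\Phi_\theta=\frac12\|x\|^2+p_\theta$ and $F_\theta=\nabla\Phi_\theta$, where $\theta$ lists the coefficients of a quadratic with $p_\theta(0)=0$. Any $n$ points lie in a hyperplane $\{\ell=0\}$, and a multiple of $\ell^2-\ell(0)^2$ provides (3.3). The rest of the proof applies with $N=n$ and $W_\theta=0$. Thus $n+1$ evaluations are necessary even under symmetry, and the finite difference Newton step shows that they suffice.

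## 4 Extension to Methods with Memory

Quasi-Newton methods such as that of [16] carry information from one iteration to the next, so Theorem 3.7 does not apply to them. We now allow unlimited memory. A *deterministic method* chooses, after $k$ evaluations, an estimate $\hat x_k$ and the next evaluation point $z_{k+1}$. Both may be arbitrary functions of $F(z_1),\dots,F(z_k)$.

Let $\mathcal S$ be the class of $C^3$ mappings with symmetric Jacobian for which $f$ has bounded level sets and exactly one stationary point $x^*$, with $F(x^*)\ne0$ and $\nabla^2f(x^*)$ positive definite. Let $\tau_n>1$ be the root of

$$\tau^n=\tau^{n-1}+1.$$

We use a resisting oracle in the sense of [9].

**Theorem 4.1.** *For every deterministic method and every $\epsilon>0$, there are $F\in\mathcal S$ with $\|x^*\|\le\epsilon$ and a constant $C$ such that*

$$\|\hat x_k-x^*\|\ge\exp(-C\tau_n^k)\quad\text{for all }k\ge0.$$

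*Proof.* Call $F=e_1+G+V$ *admissible* if $V$ is supported in the unit ball, has a symmetric Jacobian, and satisfies $\|V\|_{C^3}\le\eta_0$. By Lemma 3.3 with $\sigma=1$, we can choose $\eta_0$ so small that every admissible $F$ belongs to $\mathcal S$, with $\|x^*\|\le\min\{\epsilon,\frac12\}$ and $\|F(x^*)\|\le2$.

Let $F$ and $\tilde F$ be admissible, with solutions $p$ and $\tilde p$. Put $U=F(p)$, and let $\bar H$ be the mean of the Hessian of $\tilde f=\frac12\|\tilde F\|^2$ over the segment $[p,\tilde p]$. Both $\bar H$ and $\|U\|^2I+UU^T$ tend to $H_0$ as $\eta_0\to0$. After decreasing $\eta_0$, we therefore have

$$\big\|\beta\bar H^{-1}(\|U\|^2I+UU^T)-I\big\|\le\tfrac12\quad\text{whenever }|\beta-1|\le\eta_0. \tag{4.1}$$

For a small constant $c\le1/32$, define

$$r_k=c\quad(k\le0),\qquad r_{k+1}=c\,2^{-k}r_kr_{k-n+1}\quad(k\ge0). \tag{4.2}$$

Thus $r_{k+1}\le r_k/32$ for $k\ge0$. Starting from $F^0=e_1+G$, we construct admissible mappings $F^k$ with solutions $p_k$.

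Let $z_1,\dots,z_{k+1}$ and $\hat x_k$ be produced by the method on $F^k$. Let $A_k$ be the affine hull of the points $z_i$ with $\max\{0,k-n+1\}<i\le k$. There are at most $n-1$ such points, so some hyperplane $\Pi_{k+1}$ contains $A_k$ and $z_{k+1}$. We shall make $F^{k+1}$ agree with $F^k$ at $z_1,\dots,z_k$, so that the method produces the same $z_1,\dots,z_{k+1}$ and $\hat x_k$ on both. We shall also ensure that

$$\|p_{k+1}-p_k\|\le6r_{k+1},\qquad\operatorname{dist}(p_{k+1},\Pi_{k+1})\ge r_{k+1},\qquad\|p_{k+1}-\hat x_k\|\ge r_{k+1}. \tag{4.3}$$

Suppose that $F^k$ has been constructed. Put $p=p_k$, $U=F^k(p)$ and $\rho=r_{k-n+1}/4$, and let $w$ be a unit normal to $\Pi_{k+1}$. By the earlier instances of (4.3),

$$\|p-z_i\|\ge r_i-6\sum_{j>i}r_j\ge r_i/2\ge2\rho\qquad(1\le i\le k-n+1). \tag{4.4}$$

Also $d=\operatorname{dist}(p,A_k)\ge r_k$, because $A_k\subset\Pi_k$. We set $d=\infty$ when $A_k$ is empty.

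If $d\ge2\rho$, put $Q(x)=w^T(x-p)$. Otherwise let $o$ be the projection of $p$ onto $A_k$, let $\nu=(p-o)/d$, and put

$$Q(x)=\frac1d\,\big(\nu^T(x-o)\big)\Big(\big(w-\tfrac12(\nu^Tw)\nu\big)^T(x-o)\Big).$$

In the latter case both affine factors vanish on $A_k$. In either case $\nabla Q(p)=w$ and $|Q(p)|\le\rho$. Since $d\ge r_k$ and $\rho\ge r_k/4$, the derivatives of $Q$ of order $j=0,1,2$ are bounded by $C\rho^{2-j}/r_k$ on $\|x-p\|\le2\rho$. Define

$$\psi(x)=\chi\Big(\frac{x-p}{\rho}\Big)\,Q(x)\,U^T(x-p),\qquad\tilde F=F^k+\alpha\nabla\psi,\qquad\alpha\in\{0,\pm4r_{k+1}\}.$$

By (4.4) and the choice of $Q$, the gradient $\nabla\psi$ vanishes at $z_1,\dots,z_k$. Its support lies in the unit ball. Leibniz's rule and (4.2) give

$$\|\alpha\nabla\psi\|_{C^3}\le\frac{Cr_{k+1}}{\rho\,r_k}\le Cc\,2^{-k}, \tag{4.5}$$

with $C$ independent of $c$ and $k$. We choose $c$ so small that these bounds sum to at most $\eta_0$ and that $|\alpha Q(p)|\le\eta_0$. Then $\tilde F$ is admissible.

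We have $\nabla\psi(p)=Q(p)U$ and $\nabla^2\psi(p)=wU^T+Uw^T$. Moreover $(F^k)'(p)U=0$, since $p$ is stationary. With $\beta=1+\alpha Q(p)$, it follows that

$$\nabla\tilde f(p)=\alpha\beta(\|U\|^2I+UU^T)w.$$

The new solution satisfies $\tilde p-p=-\bar H^{-1}\nabla\tilde f(p)$. Hence (4.1) gives

$$\|\tilde p-p+\alpha w\|\le|\alpha|/2.$$

The three choices of $\alpha$ thus give three values of $w^T\tilde p$ that are pairwise at least $2r_{k+1}$ apart. At most one of them is at distance less than $r_{k+1}$ from $w^Tz_{k+1}$, and at most one is at distance less than $r_{k+1}$ from $w^T\hat x_k$. A remaining choice defines $F^{k+1}$ and satisfies (4.3).

By (4.5), $F^k$ converges in $C^3$ to an admissible $F$, whose solution is $x^*=\lim p_k$. Since $F$ agrees with $F^k$ at $z_1,\dots,z_k$, the method produces the same estimates on $F$. From (4.3) we obtain $\|\hat x_k-x^*\|\ge r_{k+1}/2$.

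Finally, put $a_k=\ln(1/r_k)+(k+n+1)\ln(1/c)$ for $k\ge1-n$. Then (4.2) gives $a_{k+1}\le a_k+a_{k-n+1}$ for $k\ge0$. By induction $a_k\le C\tau_n^k$, and the theorem follows. □

Say that a method has *order $\tau>1$ per evaluation* if, for every $F\in\mathcal S$, $\|\hat x_k-x^*\|\le\exp(-\tau^k)$ for all large $k$. Let $\tau_n^*$ be the supremum of such $\tau$ over all deterministic methods.

**Corollary 4.2.** *For every $n\ge1$,*

$$\max_{m\ge1}\,(m+1)^{1/(n+2m)}\le\tau_n^*\le\tau_n.$$

*In particular, as $n\to\infty$,*

$$\ln n-\ln\ln n-1-\ln2+o(1)\le n\ln\tau_n^*\le\ln n-\ln\ln n+o(1).$$

*Proof.* For $F\in\mathcal S$, Theorem 2.5(i) shows that the iterates of Algorithm 2.2 converge to $x^*$. Use the latest iterate as the estimate. By Theorem 2.5(ii), this gives every order below $(m+1)^{1/(n+2m)}$. The choice $m=\lceil n/(2\ln n)\rceil$ yields the asymptotic lower estimate.

Theorem 4.1 gives $\tau_n^*\le\tau_n$. Put $\omega=(n-1)\ln\tau_n$. Then

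$$\omega e^\omega\le(n-1)(\tau_n-1)\tau_n^{n-1}=n-1,$$

so $\omega\le\ln n-\ln\ln n+o(1)$. Since $n\ln\tau_n=\omega+o(1)$, the upper estimate follows. □

## 5 Conclusions

With exact evaluations and under Assumption 2.1, a superlinear step without memory for symmetric nonzero residual problems costs exactly $n+2$ values of $F$. This is one more than for zero residual problems. Without symmetry the cost is exactly $(n+1)(n+2)/2$, which limits the extension asked about in [16]. On the class $\mathcal S$, no deterministic method with memory improves the logarithm of the order per evaluation of Algorithm 2.2, with the best $m$, by more than $O(1/n)$.

We have not determined $\tau_n^*$ exactly, and Section 4 does not cover randomized methods. We report no numerical experiments, and formula (2.2) is sensitive to errors in $F$. It remains open how many evaluations a Newton step needs if it must be as stable as ordinary second differences.
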